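# One Seat per Resource: Beyond Direct-Envy Stability under Resource-Regional Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study college admissions under resource-regional caps, where a student takes a seat and at most one unit of a resource shared by a region of colleges. Garrido-Lucero, Sokolov, Loiseau and Mauras proved that a direct-envy stable matching always exists. They showed that it cannot always be resource-efficient, and asked whether stronger stability can be guaranteed.

We show that it can, after a small change of college quotas. With $k$ non-empty resources, adding at most $k$ seats *in the whole market* yields a matching that is direct-envy stable, resource-efficient and weakly stable. Its only blocking contracts move a student to another college together with a unit of an exhausted resource that she already holds. Removing at most $k$ seats works as well. No resource cap is changed, the bound $k$ is optimal, and the matching can be computed in polynomial time for fixed $k$. The same number of seats restores stability when each resource has its own ranking of students.

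## 1. Introduction

This paper strengthens the stability guarantee for college admissions with resource-regional caps (RRC), a model of Garrido-Lucero et al. (2025) in which colleges share resources such as dormitories. Stable matchings need not exist under RRC. Building on the cutoff stability of Aziz et al. (2024), those authors compute a *direct-envy stable* matching in every market. They prove that this property is incompatible with each of resource-efficiency, seat-efficiency and envy-freeness. They leave open whether stability can be strengthened, and how to handle resource-specific priorities.

Direct-envy stability can leave substantial instability. We give markets in which every direct-envy stable matching leaves the only dormitory room empty, although a third of the students have a blocking contract that asks for it.

We introduce *relocation stability*. It requires direct-envy stability and forbids every blocking contract, except those in which a student carries her own unit of an exhausted resource to another college. For a market with $k$ non-empty resources, we prove three results.

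1. A relocation-stable matching exists after adding at most $k$ seats in total, and also after removing at most $k$ seats in total. Preferences and regions are arbitrary, and all resource caps are kept. With one dormitory, one seat suffices, however large the market is.
2. The number $k$ is optimal, and small changes of resource caps cannot replace the seats. Seat-efficiency and envy-freeness remain incompatible with direct-envy stability even under capacity changes linear in the number of students.
3. If each resource ranks the students, $k$ seats suffice for a matching that is stable with respect to both college and resource priorities.

Our two mechanisms run in polynomial time for fixed $k$. Unlike the cutoff mechanisms of Garrido-Lucero et al., they have a running time whose exponent grows with $k$.

The proof charges for each resource a price, paid in priority at the colleges. At any price vector at most $k$ contracts have an undecided priority, and each costs at most one seat. The price range consists of $k+1$ unit intervals, so one interval has no price in its interior. This gap lets us remove all undominated waste without releasing any resource unit.

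Section 2 recalls the model. Section 3 defines relocation stability and states the main theorem and the impossibility results. Section 4 compares them with earlier near-feasibility results. Sections 5 and 6 introduce prices and the mechanisms. Section 7 treats resource-specific priorities, and Section 8 concludes. Appendix A contains the proofs and Appendix B further literature.

## 2. Model

There are finite sets of **students** $\mathcal S$, **colleges** $\mathcal C$ and non-empty **resources** $\mathcal R$, with $k=|\mathcal R|\ge1$. College $c$ has a positive integer **quota** $q_c$. Resource $r$ has a positive integer **cap** $q_r$ and a **region** $C_r\subseteq\mathcal C$. Regions may overlap. The **empty resource** $r_0$ is unlimited and has $C_{r_0}=\mathcal C$. Put $\mathcal R_0=\mathcal R\cup\{r_0\}$ and $N=\max\{|\mathcal S|,|\mathcal C|,|\mathcal R_0|\}$.

College $c$ has a strict priority $\succ_c$ over students. Student $s$ has a strict preference $\succ_s$ over $(\mathcal C\times\mathcal R_0)\cup\{\emptyset\}$. A **contract** is a triple $(s,c,r)$, and it is **acceptable** if $(c,r)\succ_s\emptyset$.

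Let $(q'_c)_{c\in\mathcal C}$ be non-negative integers with $\sum_c|q'_c-q_c|\le k$. We call $q'$ a **$k$-expansion** if $q'_c\ge q_c$ for all $c$, and a **$k$-reduction** if $q'_c\le q_c$ for all $c$. The rest of the market, including the caps, stays unchanged.

## 3. Matching and Stability

A **matching** $\mu$ is a set of contracts with at most one per student. We write $\mu_s,\mu_c,\mu_r$ for the parts involving $s$, $c$ and $r$. It is **feasible** if it respects all quotas, caps and regions, and **individually rational** if its contracts are acceptable. All stability notions below include these two requirements.

A resource $r\in\mathcal R$ is **exhausted** if $|\mu_r|=q_r$. Student $s$ **claims** $(s,c,r)$ if $c\in C_r$ and $(c,r)\succ_s\mu_s$.

### 3.1 Direct-Envy Stable Matchings

The definitions in this subsection are due to Garrido-Lucero et al. (2025).

**Definition 1.** Let $x=(s,c,r)$ be claimed under $\mu$, and put $\mu^x=(\mu\setminus\{\mu_s\})\cup\{x\}$.

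- $x$ **waste-blocks** $\mu$ if $\mu^x$ is feasible. It is then **resource-blocking** if $s$ is already at $c$, and **seat-blocking** otherwise.
- $x$ **envy-blocks** $\mu$ through $y=(s',c,r')\in\mu$ if $s\succ_c s'$ and $\mu^x\setminus\{y\}$ is feasible. The envy is **direct** if $r\in\{r',r_0\}$, in which case feasibility is automatic.

A matching is **stable** if no contract blocks it in either way. It is **resource-efficient**, **seat-efficient**, **envy-free** or **direct-envy-free** if it has no blocking contract of the corresponding kind.

**Definition 2.** A waste-blocking contract $x$ is **dominated** if some contract outside $\mu$, at the same college, direct-envy-blocks $\mu^x$ but neither waste-blocks nor direct-envy-blocks $\mu$. A direct-envy-free matching is **direct-envy stable** if every waste-blocking contract is dominated. It is **weakly stable** if every waste-blocking contract involves an exhausted resource.

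Under these definitions weak stability implies resource-efficiency. The incompatibility proved by Garrido-Lucero et al. therefore shows that direct-envy stability does not imply weak stability. The implication stated in their paper holds when waste is restricted to seat-blocking contracts, and we do not use it.

### 3.2 Relocation-Stable Matchings

**Definition 3.** A contract $(s,c,r)$ is a **relocation** if $r\in\mathcal R$ is exhausted and $s$ holds a unit of $r$ at another college. A matching is **relocation-stable** if it is direct-envy stable and every blocking contract is a relocation.

Such a matching is clearly resource-efficient and weakly stable. It also has no envy, direct or indirect, from an unmatched student or from any student who asks for a resource she does not hold.

**Theorem 1.** *Every RRC market with $k$ non-empty resources has a $k$-expansion and a $k$-reduction, each of which admits a relocation-stable matching. The quotas and matchings can be computed in time $N^{O(k)}$.*

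The reduction also gives a guarantee when quotas cannot be altered.

**Corollary 1.** *Every RRC market, with its original quotas, has a direct-envy-free and resource-efficient matching in which every envy-blocking contract is a relocation and, outside at most $k$ colleges, every waste-blocking contract is a dominated relocation.*

### 3.3 Optimality: Impossibility Results

The number of seats in Theorem 1 cannot be lowered, even by mixing additions and removals.

**Proposition 1.** *For every $k\ge1$ there is a market with $k$ non-empty resources in which, with the caps fixed, no relocation-stable matching exists unless at least $k$ college quotas are changed.*

A single seat can have an effect proportional to the size of the market.

**Proposition 2.** *For every $L\ge1$ there are markets with one non-empty resource such that:*

1. *there are $3L$ students, and every direct-envy stable matching leaves the resource unused although $L$ students have blocking contracts that ask for it;*
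2. *there are $4L-1$ students, and no relocation-stable matching exists if the college quotas are fixed and the cap changes by less than $L$.*

Relocations must be tolerated, both as waste and as envy.

**Proposition 3.** *For every $L\ge1$ there is a market with one non-empty resource and $2L+2$ students in which, after any change of less than $L$ in each quota and in the cap, no direct-envy stable matching is seat-efficient and none is envy-free.*

## 4. Near-Feasibility: Comparison with Csáji (2025)

We follow Nguyen and Vohra (2018) in perturbing capacities to restore stability. The closest result of this kind is by Csáji (2025), who rounds a fractional solution given by Scarf's lemma. For admissions with common quotas, where each college lies in at most $\ell$ quota sets, he obtains stability by changing each quota by at most $2\ell-1$. Under RRC a college-resource pair lies in at most two such sets, which corresponds to a change of up to three per quota. Theorem 1 differs in three ways.

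- Its bound is on the sum of all absolute changes, and does not depend on the number of colleges.
- It keeps every cap, and the planner chooses whether seats are added or removed.
- It gives direct-envy stability. The common-quota model requires each shared quota to rank students consistently with its colleges. Under RRC no such ranking need exist, and the domination of waste needs a separate argument.

On the other hand, our $k$ changes might all fall on one college. For large $k$ the two kinds of bound are incomparable.

## 5. Prices

We may assume $q_c\le|\mathcal S|+k+1$, since a quota of that size or more cannot be filled even after a change of $k$ seats.

For each college $c$, add $q_c$ **placeholder** students whose only acceptable pair is $(c,r_0)$. Let $X$ be the set of acceptable contracts $(s,c,r)$ with $c\in C_r$, placeholders included. Let $X_c$ be its part at college $c$, and put $M=|X|$.

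Order $X_c$ as follows. Real students come first, in the order $\succ_c$, with the contracts of one student listed from her best to her worst. Placeholders come last. Let $\pi(x)\in\{1,\dots,M\}$ be the **position** of $x$ in this order.

A **price vector** is a point $t\in[0,k+1]^{\mathcal R}$. We set $t_{r_0}=0$.

**Definition 4.** A **schedule** assigns to each price vector a **level** $\lambda(x)\in[0,k+1]$ for every $x\in X$, such that:

1. real contracts with $r_0$ have level $0$, and placeholder contracts have level $k$;
2. the level of a contract with $r\in\mathcal R$ is an $M$-Lipschitz function of $t_r$, equal to $0$ at $t_r=0$ and to $k+1$ at $t_r=k+1$;
3. for each $r\in\mathcal R$, at most one contract with $r$ has a non-integer level.

The **score** of $x$ is $\varphi(x)=\pi(x)+M\lambda(x)$, and colleges favour low scores. For $x,y\in X_c$,

$$\varphi(y)\ge\varphi(x)+1\quad\text{if }\lambda(y)\ge\lambda(x)+1,\ \text{ or if }\lambda(y)\ge\lambda(x)\text{ and }\pi(y)>\pi(x).\tag{1}$$

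In particular, the contracts of $X_c$ with integer levels have distinct integer scores.

Theorem 1 uses the **stepwise schedule**. Write $\langle a\rangle=\min\{1,\max\{0,a\}\}$. List the contracts with resource $r$ as $x_1,\dots,x_m$, by non-increasing position. For $j\in\{0,\dots,k\}$ and $t_r\in[j,j+1]$, put

$$\lambda(x_i)=j+\langle m(t_r-j)-i+1\rangle .$$

As $t_r$ goes from $j$ to $j+1$, these contracts move from level $j$ to level $j+1$ one at a time. Among contracts with the same college and resource, a larger position never has a smaller level.

## 6. Mechanisms

### 6.1 Smoothed Deferred Acceptance

The outcome of deferred acceptance can jump when two scores cross. We therefore run it against a deadline, and postpone comparisons between nearly equal scores. Put

$$D=(k+2)M+1,\qquad W=(M+1)D+1.$$

Both $\varphi(x)$ and $D-\varphi(x)$ lie in $[1,D]$. For fixed prices we define two maps from $[0,W]^X$ to itself.

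**1. Students propose.** Think of $z(x)$ as the time left when $x$ is rejected. Let $p(u)$ be the minimum of $z$ over the contracts that the student of $u$ prefers to $u$, or $W$ if there are none. For $x\in X_c$, set

$$F(z)(x)=\Big[\Big(q_c\text{-th largest of }\min\{W(\varphi(x)-\varphi(u)),\,p(u)\},\ u\in X_c\Big)-(D-\varphi(x))\Big]^+ .$$

At a threshold $\alpha$, each student chooses her best contract with $z(x)<\alpha$, if any.

**2. Colleges propose.** Think of $z(x)$ as the time left when $x$ is offered. Let $e(u)$ be the maximum of $z$ over the contracts that the student of $u$ prefers to $u$, or $0$ if there are none. Put $h(x,x)=W$ and, for $u\ne x$ at the same college,

$$h(u,x)=\min\big\{W,\ \max\{W(\varphi(u)-\varphi(x)),\,e(u)\}\big\}.$$

For $x\in X_c$, set

$$G(z)(x)=\Big[\Big(q_c\text{-th smallest of }h(u,x),\ u\in X_c\Big)-\varphi(x)\Big]^+ .$$

At a threshold $\alpha$, each student chooses her best contract with $z(x)>\alpha$, if any.

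In both cases we take $z$ to be the fixed point of the map. The **weight** of an option (a contract, or being unmatched) is the probability that its student chooses it when $\alpha$ is uniform on $(0,1)$. Let $U_r(t)$ be the total weight of the contracts with resource $r$.

**Proposition 4.** *Each of $F$ and $G$ has a unique fixed point, reached after $W$ iterations. In both cases $U_r$ is Lipschitz for the maximum norm, with constant $\Lambda=6W^2M^3$.*

A **selection** is a matching $\hat\mu\subseteq X$ that gives each student, real or placeholder, an option of positive weight. Different students may use different thresholds.

**Proposition 5.** *For every schedule, price vector and selection $\hat\mu$:*

1. *$\hat\mu$ contains no contract of level $k+1$;*
2. *if $x\in X_c$ is claimed and $y\in\hat\mu_c$, then $\varphi(y)<\varphi(x)+1$;*
3. *$(|\hat\mu_c|)_{c\in\mathcal C}$ is a $k$-expansion when students propose, and a $k$-reduction when colleges propose.*

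A selection **clears the market** if $|\hat\mu_r|\le q_r$ for every $r\in\mathcal R$, with equality whenever $t_r>0$.

**Proposition 6.** *For every schedule and either proposing side, some price vector whose coordinates are multiples of $1/(k\Lambda+1)$ has a selection that clears the market.*

### 6.2 Price Mechanisms

The mechanisms **Student-Proposing Prices (SPP)** and **College-Proposing Prices (CPP)** use the stepwise schedule, with $F$ and $G$ respectively.

1. Search the grid of Proposition 6 for prices $t$ with a market-clearing selection $\hat\mu$. At each grid point this is a bipartite flow problem between students and resources.
2. Set $q'_c=|\hat\mu_c|$ and delete the placeholders, whose seats become vacant.
3. While there are a college $c$ with a vacancy and a resource $r$ such that the highest-priority claimant of $(c,r)$ already holds $r$, move her to $(c,r)$.

Theorem 1 follows from Proposition 5(3) and the next statement.

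**Proposition 7.** *SPP and CPP run in time $N^{O(k)}$ and return a matching that is relocation-stable under the quotas $q'$.*

## 7. Resource-Specific Priorities

Suppose that each $r\in\mathcal R$ also has a strict ranking $\succ_r$ of the students, which may disagree with the colleges' priorities.

**Definition 5.** A feasible, individually rational matching is **priority-stable** if, for every claimed contract $(s,c,r)$, either $c$ is filled by students above $s$ in $\succ_c$, or $r\in\mathcal R$ is exhausted by students above $s$ in $\succ_r$.

**Theorem 2.** *Every RRC market with $k$ non-empty resources and resource-specific priorities has a $k$-expansion and a $k$-reduction, each of which admits a priority-stable matching. They can be computed in time $N^{O(k)}$, and the bound $k$ is optimal.*

**Corollary 2.** *Suppose that, for each $r\in\mathcal R$, the colleges in $C_r$ share one priority ranking. Then some $k$-expansion and some $k$-reduction each admit a stable matching.*

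## 8. Conclusion

The three impossibility results of Garrido-Lucero et al. differ in strength. The conflict between direct-envy stability and resource-efficiency disappears after changing one seat per resource, together with all envy other than relocations. The conflicts with seat-efficiency and envy-freeness survive changes of linear size.

Two questions remain open. Can the matchings of Theorem 1 be found in polynomial time when $k$ is part of the input? Can the $k$ changes be spread so that each college receives only a constant number? We also make no claim about incentives.

## References

- Adachi, H. (2000). On a characterization of stable matchings. *Economics Letters* 68.
- Azevedo, E. M., and J. D. Leshno (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124.
- Aziz, H., A. Baychkov, and P. Biró (2024). Cutoff stability under distributional constraints with an application to summer internship matching. *Mathematical Programming* 203.
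- Biró, P., T. Fleiner, R. W. Irving, and D. F. Manlove (2010). The college admissions problem with lower and common quotas. *Theoretical Computer Science* 411.
- Biró, P., and S. Kiselgof (2015). College admissions with stable score-limits. *Central European Journal of Operations Research* 23.
- Csáji, G. (2025). Near-feasible solutions to complex stable matching problems. arXiv:2502.02503.
- Csáji, G. (2026). Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976.
- Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. *Mathematics of Operations Research* 28.
- Gale, D., and L. S. Shapley (1962). College admissions and the stability of marriage. *American Mathematical Monthly* 69.
- Garrido-Lucero, F., D. Sokolov, P. Loiseau, and S. Mauras (2025). Two-sided matching with resource-regional caps. arXiv:2502.14690.
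- Kamada, Y., and F. Kojima (2015). Efficient matching under distributional constraints: theory and applications. *American Economic Review* 105.
- Kamada, Y., and F. Kojima (2017). Stability concepts in matching under distributional constraints. *Journal of Economic Theory* 168.
- Nguyen, T., and R. Vohra (2018). Near-feasible stable matchings with couples. *American Economic Review* 108.
- Wakasugi, T., Z. Sun, K. Kimura, and M. Yokoo (2026). Compatible $k$-relaxations of fairness and non-wastefulness under hereditary constraints. arXiv:2605.00134.

## Appendix A. Missing Proofs

We first prove the impossibility results, which use two lemmas. The first is implicit in Garrido-Lucero et al. (2025).

**Lemma 1.** *A direct-envy stable matching has no blocking contract with the empty resource.*

*Proof.* Envy with $r_0$ is direct, so suppose that $x=(s,c,r_0)$ waste-blocks $\mu$ and is dominated by $x'=(s',c,r')$. Then $x'$ is claimed under $\mu^x$, hence under $\mu$. Since it does not direct-envy-block $\mu$, it must direct-envy-block $\mu^x$ through $x$. Thus $s'\succ_c s$ and $r'=r_0$.

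If $s$ is at $c$ under $\mu$, then $x'$ direct-envy-blocks $\mu$. Otherwise $c$ has a vacancy and $x'$ waste-blocks $\mu$. Both cases contradict domination. ∎

The **chain of length $\ell\ge2$** has students $s_1,\dots,s_\ell,s'_1,\dots,s'_{\ell-1}$ and colleges $c_1,\dots,c_\ell,c'_1,\dots,c'_{\ell-1}$. All quotas are one, and one resource $r$ is available at all these colleges. Student $s_1$ accepts only $(c_1,r)$. For $1\le i<\ell$, the acceptable pairs and the priorities among applicants are

$$\begin{array}{ll}
\succ_{s_{i+1}}:\ (c_i,r_0),\ (c_{i+1},r),\ (c'_i,r_0)\qquad & \succ_{c_i}:\ s'_i,\ s_i,\ s_{i+1}\\[2pt]
\succ_{s'_i}:\ (c'_i,r_0),\ (c_i,r_0) & \succ_{c'_i}:\ s_{i+1},\ s'_i .
\end{array}$$

The only applicant to $c_\ell$ is $s_\ell$. For $\ell=2$ this is a pruned version of the example that Garrido-Lucero et al. use against resource-efficiency.

**Lemma 2.** *Let $\mu$ be feasible and individually rational, with no blocking contract with $r_0$. Then $\mu$ uses $0$ or $\ell$ units of $r$ in the chain. If it uses none and $r$ is not exhausted, some $(s_i,c_i,r)$ blocks $\mu$.*

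*Proof.* A college claimed with $r_0$ must be occupied by a student of higher priority than the claimant. Fix $i<\ell$. Since $s'_i$ is first at $c_i$, she is matched. If she is at $c_i$, then $s_{i+1}$ occupies $c'_i$. If she is at $c'_i$, then $s_{i+1}$, who is first there, has one of her top two choices. If this is $(c_{i+1},r)$, then $s_i$ must occupy $c_i$. So exactly one of the following holds:

- $(A_i)$ $s_{i+1}$ is at $c_i$, and $s'_i$ is at $c'_i$;
- $(B_i)$ $s_{i+1}$ is at $c'_i$, and $s'_i$ is at $c_i$;
- $(H_i)$ both $s_i$ and $s_{i+1}$ hold $r$.

In the first two cases neither $s_i$ nor $s_{i+1}$ holds $r$. Hence all of $s_1,\dots,s_\ell$ hold $r$, or none does.

Suppose none does. Let $i$ be the least index satisfying $(A_i)$, or $i=\ell$ if there is none. Then $i=1$ or $(B_{i-1})$ holds, so $s_i$ claims $(s_i,c_i,r)$. College $c_i$ is vacant or holds the lower-priority student $s_{i+1}$. The claim therefore blocks if a unit is free. ∎

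*Proof of Proposition 1.* Take $k$ disjoint chains of length two, each with its own resource of cap one. If fewer than $k$ quotas change, some chain is untouched. By Lemmas 1 and 2, any direct-envy stable matching has a blocking contract in that chain whose resource is unused. This contract is not a relocation. ∎

*Proof of Proposition 2.* For (1), take $L$ chains of length two that share one resource of cap one. For (2), take one chain of length $2L$ with cap $L$, so that the changed cap lies between $1$ and $2L-1$. In both cases Lemmas 1 and 2 show that a direct-envy stable matching uses no unit, and that each chain has a blocking contract asking for one. ∎

*Proof of Proposition 3.* We scale up the example of Kamada and Kojima (2017). Two colleges of quota $3L+1$ share a resource of cap $L$. There are $L$ students of type $a$, with list $(c_1,r),(c_2,r)$, and $L$ of type $b$, with the reverse list. College $c_1$ ranks type $b$ above type $a$, and $c_2$ does the opposite. For $i=1,2$, a further student $o_i$ accepts only $(c_i,r_0)$ and is ranked last at $c_i$.

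After the change both colleges always have a vacancy, and the cap lies between $1$ and $2L-1$. Let $\mu$ be direct-envy stable. By Lemma 1, both $o_i$ are admitted. Some student of type $a$ or $b$ is unmatched. If $r$ were not exhausted, every claim would waste-block, so her claims would be undominated. Hence $r$ is exhausted.

Suppose that all holders of $r$ have their first choice. By symmetry, assume one of them has type $a$. Direct-envy-freeness at $c_1$ forces all students of type $b$ to be matched. Direct-envy-freeness at $c_2$ then forces the same for type $a$, which exceeds the cap. So some holder claims her first choice $(c_i,r)$. This contract is seat-blocking, and it envy-blocks through the contract of $o_i$. ∎

We now turn to the mechanisms.

*Proof of Proposition 4.* Write $z\equiv_j z'$ if $\max\{z(x),j\}=\max\{z'(x),j\}$ for all $x$. Taking the maximum with $j$ commutes with minima, maxima and order statistics. Both maps subtract at least one after these operations. Hence, for $j\ge1$, the relation $z\equiv_jz'$ implies $F(z)\equiv_{j-1}F(z')$, and likewise for $G$.

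Any two vectors in $[0,W]^X$ are related by $\equiv_W$, and $\equiv_0$ is equality. So the $W$-th iterate of each map is constant, and its value is the unique fixed point.

Scores are $M^2$-Lipschitz in $t$. Each map is therefore $3WM^2$-Lipschitz in $t$, and it is $1$-Lipschitz in $z$. So the fixed point is $3W^2M^2$-Lipschitz in $t$. For the two proposing sides, the weight of $x$ is respectively

$$[\min\{1,p(x)\}-z(x)]^+\qquad\text{and}\qquad[\min\{1,z(x)\}-e(x)]^+ .$$

Each weight is $6W^2M^2$-Lipschitz, and $U_r$ is a sum of at most $M$ weights. ∎

*Proof of Proposition 5.* Let $z$ be the fixed point and $Q=\sum_cq_c$. The $M+1$ intervals $[1+(i-1)D,\,1+iD)$, for $1\le i\le M+1$, are disjoint, and $z$ takes at most $M$ values. So there is $\beta\in(1,W]$ such that, for all $x$,

$$z(x)\ge\beta-D\ \Longrightarrow\ z(x)\ge\beta.\tag{2}$$

Each student's option in $\hat\mu$ is her choice at some threshold in $(0,1)$.

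**Students propose.** A contract in $\hat\mu$ has $z(x)<1$, and a claimed contract has $z(x)>0$. A contract with $z(x)=0$ and $p(x)\ge1$ is chosen at every threshold, so it belongs to $\hat\mu$.

*Part 1.* Let $x\in X_c$ have level $k+1$. Each of the $q_c$ placeholder contracts $u$ at $c$ has $p(u)=W$ and, by (1), $\varphi(x)-\varphi(u)\ge1$. Thus $z(x)\ge W-D\ge1$, and $x\notin\hat\mu$.

*Part 2.* Suppose $\varphi(y)\ge\varphi(x)+1$. Every term in the order statistic for $y$ is at least the corresponding term for $x$, and the amount subtracted is smaller by at least one. Since $z(x)>0$, we get $z(y)\ge z(x)+1>1$. This contradicts $y\in\hat\mu$.

*Part 3.* We first show $|\hat\mu_c|\ge q_c$. The set $\{u\in X_c:p(u)\ge1\}$ contains the placeholder contracts. Let $Y$ consist of $q_c$ of its members with the smallest scores, and let $x\in Y$. If $z(x)>0$, there are $q_c$ contracts $u\in X_c$ with $\varphi(u)<\varphi(x)$ and $p(u)>1$. They all lie in $Y\setminus\{x\}$, which is impossible. So $z(x)=0$, and $Y\subseteq\hat\mu$.

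It remains to show $|\hat\mu|\le Q+k$. Let $\nu$ give each student her best contract with $z(x)<\beta$, if any. Every $u\in\nu$ has $p(u)\ge\beta$. Suppose $\nu_c$ contains $q_c+1$ contracts of integer level, and let $x$ have the largest score among them. The other $q_c$ contribute terms of at least $\beta$ to $F(z)(x)$. Hence $z(x)\ge\beta-D$, and (2) contradicts $x\in\nu$.

At most $k$ contracts in the whole market have non-integer level, so $|\nu|\le Q+k$. A student matched in $\hat\mu$ has a contract with $z(x)<1<\beta$, so she is matched in $\nu$. Thus $|\hat\mu|\le Q+k$.

**Colleges propose.** A contract in $\hat\mu$ has $z(x)>0$ and $e(x)<1$. A claimed contract has $z(x)<1$.

*Part 1.* If $x\in X_c$ has level $k+1$, the $q_c$ placeholder contracts $u$ at $c$ have $h(u,x)=0$. So $z(x)=0$.

*Part 2.* Suppose $\varphi(y)\ge\varphi(x)+1$. Then $h(u,x)\ge h(u,y)$ for all $u\in X_c$. This is clear for $u\notin\{x,y\}$, and $h(x,x)=h(y,x)=W$. Since $z(y)>0$, we get $z(x)\ge z(y)+1>1$. So $x$ is not claimed.

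*Part 3.* Suppose $|\hat\mu_c|>q_c$, and let $x$ have the largest score in $\hat\mu_c$. Every other $u\in\hat\mu_c$ has $h(u,x)=e(u)<1\le\varphi(x)$. This gives $z(x)=0$, a contradiction. Hence $|\hat\mu_c|\le q_c$.

It remains to show $|\hat\mu|\ge Q-k$. Let $\nu$ give each student her best contract with $z(x)\ge\beta$, if any. Let $a_c$ count the contracts of non-integer level in $X_c$. We show $|\nu_c|\ge q_c-a_c$, and may assume $a_c<q_c$.

The integer-level contracts $u\in X_c$ with $e(u)<\beta$ include the placeholder contracts. Let $Y$ consist of the $q_c-a_c$ of them with the smallest scores, and let $x\in Y$. If $h(u,x)<\beta$, then $u\ne x$, $e(u)<\beta$ and $\varphi(u)<\varphi(x)+1$. So $u$ has non-integer level or belongs to $Y\setminus\{x\}$. There are at most $q_c-1$ such $u$. Therefore $z(x)\ge\beta-D$, and (2) gives $z(x)\ge\beta$. Since $e(x)<\beta$, we have $x\in\nu$.

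Summing over colleges gives $|\nu|\ge Q-k$. A student matched in $\nu$ has a contract with $z(x)>1$, so she is matched in $\hat\mu$. Thus $|\hat\mu|\ge Q-k$. ∎

*Proof of Proposition 6.* Send $t$ to the coordinatewise projection of $(t_r+U_r(t)-q_r)_{r\in\mathcal R}$ onto $[0,k+1]^{\mathcal R}$. This map is continuous, so Brouwer's theorem gives a fixed point $t^*$. If $t^*_r=k+1$, Proposition 5(1) gives $U_r(t^*)=0<q_r$, and $t^*$ is not fixed. Hence $t^*_r<k+1$. It follows that $U_r(t^*)\le q_r$, with equality if $t^*_r>0$.

Round $t^*$ down to a grid point $t$. Then $t_r>0$ implies $t^*_r>0$, and Proposition 4 gives $\sum_r|U_r(t)-U_r(t^*)|<1$.

Consider a linear program with a variable $w_o\ge0$ for each option $o$ of positive weight at $t$, and variables $a_r,b_r\ge0$ for $r\in\mathcal R$:

$$\min\ \sum_ra_r+\sum_{r:\,t_r>0}b_r\quad\text{s.t.}\quad\sum_{o\text{ of }s}w_o=1\ \ \forall s,\qquad\sum_{o\text{ with }r}w_o-a_r+b_r=q_r\ \ \forall r\in\mathcal R.$$

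The weights at $t$ give a solution of value less than one. Each option belongs to one student and uses at most one resource, so the constraint matrix is totally unimodular. There is thus an integral optimum, and its value must be zero. This optimum is a selection that clears the market. ∎

*Proof of Proposition 7.* Let $t$ and $\hat\mu$ be the result of Step 1. There are $k$ prices, so for some $j\in\{0,\dots,k\}$ no price lies in $(j,j+1)$.

Call a resource and its real contracts **cheap** if $t_r\le j$, and **expensive** if $t_r\ge j+1$. The empty resource is cheap. Cheap contracts have level at most $j$, and expensive ones have level at least $j+1$. Call a college **open** if it has a placeholder or an expensive contract in $\hat\mu$.

We show that the current matching $\mu$ has three properties throughout Step 3.

- **(I1)** It is individually rational and feasible under $q'$, and every resource with a positive price is exhausted.
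- **(I2)** If $(s,c,r)$ is claimed and $(s',c,r')\in\mu$, with $s\succ_cs'$ or $s=s'$, then $r\ne r'$ and $t_r>0$.
- **(I3)** All vacancies and all expensive contracts of $\mu$ are at open colleges. No cheap contract at an open college is claimed.

*At the start.* (I1) holds because $\hat\mu$ clears the market.

For (I2), the claimed contract $x$ has a smaller position than the held contract $y$. If $r=r'$ or $t_r=0$, then also $\lambda(x)\le\lambda(y)$. By (1), this contradicts Proposition 5(2).

The first sentence of (I3) holds by definition. For the second, let $x$ be a cheap contract at an open college. In $\hat\mu$ that college has a placeholder contract, of level $k\ge j$ and larger position, or a contract of level at least $j+1$. In both cases (1) and Proposition 5(2) show that $x$ is not claimed.

*After a move.* Suppose $s$ moves to $(c,r)$. By (I3), $c$ is open, $r$ is expensive, and the college she leaves is open. She keeps her unit and takes a vacant seat. She becomes better off, so no new claim appears. This preserves (I1) and (I3).

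Property (I2) needs checking only for her new contract. All claims at $c$ are expensive, so their resources have positive prices. Neither $s$ nor any student above her claims $(c,r)$, because she was its highest-priority claimant. So (I2) is preserved.

Each move improves one student and harms none, so there are at most $M$ moves.

*At the end.* Suppose $(s,c,r)$ envy-blocks through $(s',c,r')$. By (I2), $r\ne r'$ and $t_r>0$. Hence $r\ne r_0$, the envy is not direct, and $r$ is exhausted. Removing $s'$ frees no unit of $r$, so feasibility forces $s$ to hold one. The contract is a relocation.

Suppose $x=(s,c,r)$ waste-blocks. If $s$ were at $c$, then (I1) and (I2) would show that $r$ is exhausted and not held by $s$, making $\mu^x$ infeasible. So $s$ is not at $c$, and $c$ has a vacancy. By (I3), $r$ is expensive, hence exhausted. Thus $s$ holds $r$, and $x$ is a relocation.

Let $s^*$ be the highest-priority claimant of $(c,r)$. Since Step 3 has ended, $s^*$ does not hold $r$, and therefore $s^*\succ_cs$. The contract $(s^*,c,r)$ is not a relocation, so by the two preceding paragraphs it does not block $\mu$. It direct-envy-blocks $\mu^x$ through $x$. Hence $x$ is dominated, and $\mu$ is relocation-stable.

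*Running time.* The numbers $M$, $W$ and $\Lambda$ are polynomial in $N$. The grid has $((k+1)(k\Lambda+1)+1)^k=N^{O(k)}$ points. Each needs $W$ iterations of the map and one flow computation. All numbers involved are polynomially bounded multiples of $1/(k\Lambda+1)$. ∎

*Proof of Corollary 1.* The matching returned by CPP is feasible under the original quotas. Carrying out an envy-blocking or resource-blocking contract increases no college's enrolment. These contracts are therefore the same under $q$ and $q'$. At a college with $q'_c=q_c$, the waste-blocking contracts and their domination are also the same. At most $k$ colleges have $q'_c\ne q_c$. ∎

*Proof of Theorem 2.* List the contracts with resource $r$ as $x_1,\dots,x_m$, from the lowest student in $\succ_r$ to the highest. List the contracts of one student from her worst to her best. Use the schedule

$$\lambda(x_i)=(k+1)\Big\langle\frac{m\,t_r}{k+1}-i+1\Big\rangle$$

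and run Steps 1 and 2 with either proposing side. Propositions 4–6 apply, and the running time is as above. Let $x=(s,c,r)$ be claimed.

Suppose $\lambda(x)=0$. By (1) and Proposition 5(2), every contract in $\hat\mu_c$ has a smaller position than $x$. None of them belongs to a placeholder. None belongs to $s$, since she prefers $x$ to her own contract. So $c$ is filled by students above $s$.

Suppose $\lambda(x)>0$, and write $x=x_i$. Then $t_r>0$, so $r$ is exhausted. The contracts $x_1,\dots,x_{i-1}$ have level $k+1$, so by Proposition 5(1) they are not in $\hat\mu$. A later contract belongs to a student above $s$ in $\succ_r$, or is one that $s$ prefers to $x$ and hence does not hold. So all holders of $r$ are above $s$.

For optimality, take the market of Proposition 1 with any resource priorities. A priority-stable matching has no blocking contract whose resource is empty or not exhausted. By Lemma 2, this is impossible in an untouched chain. ∎

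*Proof of Corollary 2.* Apply Theorem 2 with $\succ_r$ equal to the common ranking of $C_r$, and let $(s,c,r)$ be claimed. If $c$ is filled by students above $s$, the claim does not block. Otherwise $r$ is exhausted, and no unit is held by $s$ or by a student below her in $\succ_c$. Neither kind of block is then feasible. ∎

## Appendix B. Related Literature

Regional caps and weak stability come from Kamada and Kojima (2015, 2017), and common quotas from Biró et al. (2010). Wakasugi et al. (2026) trade fairness against non-wastefulness under hereditary constraints. Csáji (2026) proves PPAD-hardness for several related problems, including near-feasible stable matching with couples.

Several ingredients of our construction have antecedents. Deferred acceptance is due to Gale and Shapley (1962), and its fixed-point formulation to Adachi (2000) and Fleiner (2003). Azevedo and Leshno (2016) treat priority cutoffs as market-clearing prices. Admitting all tied applicants, or none of them, parallels the two kinds of stable score-limits of Biró and Kiselgof (2015). Placeholders are a standard device, used for example by Csáji (2025). Step 3 of our mechanisms is a restricted form of the cutoff updates of Aziz et al. (2024) and Garrido-Lucero et al. (2025).

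To our knowledge, the new ingredients are the smoothing of deferred acceptance with total error at most $k$, and the use of a gap between prices to obtain direct-envy stability.
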